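# The Price of Integral Separation: a Sharp Momentum Threshold for the Stochastic SPI-Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPI-Optimizer of Wang et al. discards the momentum of a coordinate whenever its stochastic gradient changes sign. Its convergence proof covers only momentum $\alpha<1/(4\kappa^2)$, where $\kappa$ is the condition number. How far can this range be extended?

For mean-square smooth sample losses with strong growth constant $\rho$, and $\alpha\in[0,1)$, we show that the exact limit is $4/(1+\sqrt\rho)$. Below it, SPI drives the gradient to zero at small learning rates. From it onward, every learning-rate schedule fails to converge in mean on a one-dimensional quadratic. Under the assumptions of Wang et al., the threshold for small learning rates is $4/(1+\kappa)$, or $4/(1+\sqrt\kappa)$ if the sample losses are convex.

We also find the exact worst-case error floor under additive noise as the learning rate vanishes. For each $\alpha\in(0,1)$, we give three linearly separable points that single-sample SPI on the logistic loss almost surely ends up misclassifying, at every constant learning rate. Finally, we prove a limit on momentum, tight up to a constant, for all scale-invariant rules that forget at sign changes and have nondecreasing, subexponential gains.

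## 1. Introduction

Momentum (MOM) speeds up stochastic gradient descent (SGD), but its accumulated gradients cause overshoot. Viewing MOM as a proportional-integral controller, Wang et al. [1] proposed to cut off the integral term in each coordinate where it opposes the current gradient. The resulting SPI-Optimizer has no new hyper-parameter and performed well in their experiments.

Their analysis assumes a $\mu$-strongly convex objective whose sample gradients have norm at most $L\|\theta-\theta_*\|$. It proves mean-square convergence at learning rate $r$ when
$$4\alpha^2+(4+4r+rL^2)\alpha+r^2L^2-2r\mu<0 .$$
With $\kappa=L/\mu$, this forces $\alpha<1/(4\kappa^2)$. One might expect a better proof to reach every $\alpha<1$, as is possible for MOM.

No such proof exists. A gradient stays in the SPI buffer only while later gradients share its sign, so the more frequent sign receives more weight. Under skewed noise this can reverse the direction of motion, however small the learning rate. Our contributions are as follows.

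- For mean-square smooth samples, we find the exact momentum threshold under strong growth, and the exact small-learning-rate error floor under additive noise (Theorem 1). Neither depends on the dimension, and no density is assumed for the noise.
- We find the small-learning-rate threshold in the setting of [1], with and without convex samples (Theorem 2). At $\alpha=0.9$, SPI can diverge in mean square on a consistent least-squares problem with $\kappa=12$.
- For scale-invariant sign-reset rules with nondecreasing, subexponential gains, the largest safe relative increase in step after $n\ll\rho$ sign agreements is $\Theta(\sqrt{n/\rho})$ (Theorem 3).
- We give a three-point logistic regression on which single-sample SPI almost surely reaches zero training accuracy, from every start and at every constant learning rate (Theorem 4).

## 2. Related Work

Resetting momentum by a gradient test goes back to O'Donoghue and Candès [2]. Le and Teel [3] give rate certificates for a reset heavy-ball method that coincides with SPI in one dimension. Both works use exact gradients, as do the heavy-ball lower bounds of Goujaud et al. [4]. For stochastic SPI, the best earlier guarantee we know is that of [1].

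Sign tests have recently returned in cautious optimizers [5], which mask the update and keep the buffer. The closest negative results concern such methods. Chang and Yuan [6] give a counterexample for cautious Adam. AlSuwaidi et al. [7, App. H] show that their alignment gate is biased for a fixed gradient distribution, and note that this does not prove non-convergence. Using skewed two-point noise against a nonlinear optimizer is an older idea, found in [8] for Adam and [9] for signSGD. We use it too. The new part is a convergence theorem that meets the counterexamples exactly, together with a bound for a whole class of reset rules.

Our noise model follows [10, 11]. The proofs adapt three standard devices: auxiliary iterates for momentum [12], perturbed Lyapunov functions [13], and Chetaev's instability argument.

## 3. Momentum Threshold of SPI-Optimizer

Section 3.1 computes the bias caused by the reset. Section 3.2 states the threshold, and Section 3.3 asks whether another reset rule could avoid it.

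### 3.1 Pre-analysis of Bias

Let $f:\mathbb R^d\to\mathbb R$ have finite infimum $f_*$. The samples $\xi_t$ are i.i.d., $\mathbf E\nabla f_\xi=\nabla f$, and $g_t=\nabla f_{\xi_t}(\theta_t)$. We write $\mathbf E_t$ for expectation given $\xi_0,\dots,\xi_{t-1}$. Throughout, $0\le\alpha<1$ and $v_0=0$. SPI is
$$v_{t+1}^{(i)}=\alpha v_t^{(i)}\,\mathbb 1\{g_t^{(i)}v_t^{(i)}>0\}+r g_t^{(i)},\qquad \theta_{t+1}=\theta_t-v_{t+1}. \tag{1}$$
A *schedule* replaces $r$ by deterministic numbers $r_t>0$.

For a real random variable $X$, put $X^\pm=\max(\pm X,0)$, $p=\Pr(X>0)$ and $q=1-p$. Define
$$G(p)=\frac1{1-\alpha p},\qquad H(X)=G(p)\,\mathbf EX^+-G(q)\,\mathbf EX^- . \tag{2}$$

**Corrected iterate:** Suppose that, given the past, each $g_t^{(i)}$ is positive with probability $p$ and negative with probability $q$. Set
$$z_t=\theta_t-(G(p)-1)v_t^++(G(q)-1)v_t^- . \tag{3}$$
Then $z_{t+1}=\theta_t-G(p)v_{t+1}^++G(q)v_{t+1}^-$. By (1),
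$$\mathbf E_tv_{t+1}^+=\alpha pv_t^++r\mathbf E_tg_t^+,\qquad \mathbf E_tv_{t+1}^-=\alpha qv_t^-+r\mathbf E_tg_t^- .$$
Since $\alpha pG(p)=G(p)-1$, we obtain
$$\mathbf E_t\big[z_{t+1}^{(i)}-z_t^{(i)}\big]=-r\,H(g_t^{(i)}), \tag{4}$$
where $H$ is computed from the conditional law. This identity also holds for schedules. It shows that SPI follows $H$ in place of the mean gradient.

**Worst noise:** For $\rho>1$ and $s=\sqrt{\rho-1}$, let
$$u=\begin{cases}1+s\sqrt{q/p}&\text{with probability }p,\\ 1-s\sqrt{p/q}&\text{with probability }q.\end{cases} \tag{5}$$
Then $\mathbf Eu=1$ and $\mathbf Eu^2=\rho$. Put $m_+=p+s\sqrt{pq}$, $m_-=m_+-1$ and $D=(1-\alpha p)(1-\alpha q)$. We have
$$G(p)m_+-G(q)m_-=\frac{1-\alpha(qm_+-pm_-)}{D}. \tag{6}$$
If (6) is nonpositive, then $m_->0$, so $m_\pm=\mathbf Eu^\pm$ and (6) equals $H(u)$. Writing $p=\sin^2(\varphi/2)$ gives
$$qm_+-pm_-=2pq+s\sqrt{pq}\,(q-p)=\tfrac14(1-\cos2\varphi+s\sin2\varphi).$$
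The maximum is $(1+\sqrt\rho)/4$, attained at some $p_*\in(0,\frac12)$. Hence, at $p=p_*$,
$$H(u)\le0\quad\text{if}\quad\alpha\ge\alpha_*(\rho):=\frac4{1+\sqrt\rho}, \tag{7}$$
and $H(u)<0$ if $\alpha>\alpha_*(\rho)$.

### 3.2 The Exact Threshold

We assume that, for some $\rho\ge1$, $\sigma\ge0$ and all $\theta,\theta'$,
$$\mathbf E\|\nabla f_\xi(\theta)-\nabla f_\xi(\theta')\|^2\le L^2\|\theta-\theta'\|^2, \tag{A1}$$
$$\mathbf E\|\nabla f_\xi(\theta)-\nabla f(\theta)\|^2\le(\rho-1)\|\nabla f(\theta)\|^2+\sigma^2. \tag{A2}$$
The case $\sigma=0$ is the *strong growth condition*. The *PL inequality* is $\|\nabla f\|^2\ge2\mu(f-f_*)$, which follows from $\mu$-strong convexity. Put
$$b=\frac{\alpha^2}{8(2-\alpha)},\qquad \varepsilon=1-b(\rho-1).$$
For $\alpha>0$ we have $1+1/b=(4/\alpha-1)^2$. Thus $\varepsilon>0$ exactly when $\alpha<\alpha_*(\rho)$.

**Theorem 1.**

**(a)** *Let $\alpha<\alpha_*(\rho)$. On every problem satisfying (A1) and (A2),*
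$$\limsup_{r\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbf E\|\nabla f(\theta_t)\|^2\le\frac{b\sigma^2}{\varepsilon}.$$
*There is $c_\alpha>0$, depending only on $\alpha$, such that if $\sigma=0$ and $r\le c_\alpha\varepsilon^2/(L\rho)$, then $\mathbf E\|\nabla f(\theta_t)\|^2$ is summable. Under the PL inequality it then decays geometrically.*

**(b)** *Let $\alpha<\alpha_*(\rho)$ and $0<\ell<\sqrt{b\sigma^2/\varepsilon}$. There are a one-dimensional problem satisfying (A1) and (A2), with $f$ convex, and a starting point such that $\Pr(f'(\theta_t)=\ell\text{ for all }t)\to1$ as $r\to0$.*

**(c)** *Let $\alpha\ge\alpha_*(\rho)$. There is a two-sample problem with $f=\mu\theta^2/2$, satisfying (A1) and (A2) with $L=\mu\sqrt\rho$ and $\sigma=0$, on which every schedule started at $\theta_0=1$ has $\mathbf E|\theta_t|\ge1-\alpha$ for all $t$. If $\alpha>\alpha_*(\rho)$ and $\sum r_t=\infty$, then $\mathbf E|\theta_t|\to\infty$.*

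For bounded variance ($\rho=1$), the exact worst-case floor is therefore $\alpha^2\sigma^2/(8(2-\alpha))$. We next return to the setting of [1], where every single sample is smooth.

**Theorem 2.** *Consider problems in which $f$ is $\mu$-strongly convex with minimizer $\theta_*$, and each $f_\xi$ is $L$-smooth with $\nabla f_\xi(\theta_*)=0$. Let $\bar\alpha=4/(1+\kappa)$. For the subclass with convex $f_\xi$, let $\bar\alpha=4/(1+\sqrt\kappa)$. In either class:*

**(a)** *If $\alpha<\bar\alpha$, then $\mathbf E\|\theta_t-\theta_*\|^2$ decays geometrically on every problem, for all sufficiently small $r$.*

**(b)** *If $\alpha>\bar\alpha$, there are a finite sum of quadratics and a starting point for which it grows geometrically, for all sufficiently small $r$.*

*In the first class, if $\alpha\ge8\kappa/(1+\kappa)^2$, there is a problem on which no schedule converges in mean.*

### 3.3 Discussion

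Could a different accumulation of gradients between resets remove the threshold? Call a coordinate-wise rule *integral-separated* if it has the following form. When the current maximal run of equal nonzero signs has length $n$, the step is
$$v_{t+1}=r\operatorname{sgn}(g_t)\,\Phi_n(|g_{t-n+1}|,\dots,|g_t|),$$
where $\Phi_n\ge0$ is positively homogeneous of degree one. A zero gradient gives a zero step.

The *gains* of the rule are $a_n=\Phi_n(1,\dots,1)$, normalized by $a_1=1$. SPI has $a_n=1+\alpha+\dots+\alpha^{n-1}$. The definition also allows nonlinear rules and momentum that depends on the time since the last reset.

**Theorem 3.** *Let $1\le n\le(\rho-1)/48$.*

**(a)** *Suppose an integral-separated rule has nondecreasing, subexponential gains and*
$$a_{n+1}>1+10\sqrt{n/(\rho-1)}.$$
*Then there is a one-dimensional problem with convex $f$, satisfying (A1) and (A2) with $\sigma=0$, on which the rule fails: for every $r>0$ and a suitable start, $f(\theta_t)\to\infty$ with probability at least $1/2$.*

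**(b)** *There is an integral-separated rule with bounded nondecreasing gains and $a_{n+1}=1+2\sqrt{n/(\rho-1)}$ such that $\sum_t\mathbf E\|\nabla f(\theta_t)\|^2<\infty$ on every problem satisfying (A1) and (A2) with $\sigma=0$, for all sufficiently small $r$.*

In particular, a rule with nondecreasing, subexponential gains that converges for every $\rho$ must have $a_n\equiv1$. On a constant gradient it is no faster than SGD.

**Scope:** These results determine the admissible momentum, and we have not optimized the learning rate. In the setting of [1], our proof uses $r=O(1/(L\kappa^2))$, whereas [1] allows $r$ of order $1/(L\kappa)$ at its much smaller momentum. Theorem 2 leaves open the case $\alpha=\bar\alpha$ and, apart from its last sentence, large learning rates.

**Convergence analysis:** Section 4 proves the negative results, except Theorem 2(b). That example and all the convergence proofs are in the supplementary material.

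## 4. Counterexamples

### 4.1 Failure under Every Schedule

**Proof of Theorem 1(c).** Take $f_\xi=u\mu\theta^2/2$, with $u$ from (5) at $p=p_*$. The assumptions hold, and $\lambda:=-\mu H(u)\ge0$ by (7). Let $\tau$ be the first time that $\theta_t\le0$. For $t<\tau$, (4) gives
$$\mathbf E_tz_{t+1}=z_t+\lambda r_t\theta_t .$$

At time $\tau$ we have $v_\tau>0$, so $z_\tau\le0$. Before $\tau$ we have $v_t^-\le\theta_t$, because $-v_t=\theta_t-\theta_{t-1}$. Hence $z_t\le\theta_t/(1-\alpha)$ for $t<\tau$. It follows that $Z_t=z_t\mathbb 1\{\tau>t\}$ satisfies
$$\mathbf EZ_{t+1}\ge\mathbf E\big[z_{t+1}\mathbb 1\{\tau>t\}\big]\ge\big(1+(1-\alpha)\lambda r_t\big)\mathbf EZ_t .$$
Since $Z_0=1$,
$$\mathbf E|\theta_t|\ge(1-\alpha)\prod_{k<t}\big(1+(1-\alpha)\lambda r_k\big),$$
which gives both claims. ∎

**Proof of the last sentence of Theorem 2.** The hypothesis and $\alpha<1$ force $\kappa>3$. Let $u=\kappa$ with probability $p=(1+\kappa)/(4\kappa)$, and $u=-\kappa(\kappa-3)/(3\kappa-1)$ otherwise. Then $\mathbf Eu=1$ and $|u|\le\kappa$. Also $q\mathbf Eu^+-p\mathbf Eu^-=(1+\kappa)^2/(8\kappa)$, so $H(u)\le0$ as in (6). The preceding proof applies. ∎

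### 4.2 Failure on Separable Data

**Theorem 4.** *Let $0<\alpha<1$ and $2<\omega<2(3-\alpha)/(3-2\alpha)$. Take the positively labelled points*
$$x_1=(\omega,-1,-1),\quad x_2=(-1,\omega,-1),\quad x_3=(-1,-1,\omega),$$
*with losses $f_j(\theta)=\log(1+e^{-\langle x_j,\theta\rangle})$, and sample one uniformly at each step. For every $\theta_0$ and every constant $r>0$, SPI almost surely satisfies*
$$\limsup_{t\to\infty}\ \langle x_j,\theta_t\rangle/t<0\qquad(j=1,2,3).$$

The vector $\mathbf 1=(1,1,1)$ classifies all three points correctly. The choice $\omega=3$ works for every $\alpha>3/4$.

**Proof.** Let $\psi_j=1/(1+e^{\langle x_j,\theta_t\rangle})$, so that $\nabla f_j(\theta_t)=-\psi_jx_j$. Each gradient coordinate is positive with probability $2/3$ and negative otherwise. By (4),
$$\mathbf E_t[z_{t+1}-z_t]=\tfrac r3\Big[\big(\omega G(\tfrac13)+G(\tfrac23)\big)\psi-G(\tfrac23)\langle\mathbf 1,\psi\rangle\mathbf 1\Big]. \tag{8}$$
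The gradients are bounded. Hence $v_t$, $z_t-\theta_t$ and $z_{t+1}-z_t$ are uniformly bounded.

*Motion along $\mathbf 1$.* The process $\Sigma_t=\langle\mathbf 1,z_t\rangle$ has drift
$$\tfrac r3\big(\omega G(\tfrac13)-2G(\tfrac23)\big)\langle\mathbf 1,\psi\rangle<0 .$$
The three margins sum to $(\omega-2)\langle\mathbf 1,\theta_t\rangle$. So on each set $\{\Sigma_t\le K\}$ some margin is bounded above, and the drift is at most a constant $-\delta_K<0$.

Stop $\Sigma_t$ when it first falls below $-n$. The stopped process is a supermartingale bounded below, so it converges and has finite total drift. A path that never stops would be bounded, and so would have infinite total drift. Thus $\Sigma_t$ falls below $-n$ almost surely.

A first return above zero $k$ steps later requires the martingale part to gain at least $n+\delta_0k$. By Azuma's inequality, the probability of any return is at most
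$$\sum_{k\ge1}\exp\big(-(n+\delta_0k)^2/(Ck)\big)$$
for a constant $C$. This tends to zero as $n\to\infty$, so almost surely $\Sigma_t\le0$ for all large $t$. The martingale part is $o(t)$, and therefore $\limsup\Sigma_t/t\le-\delta_0$.

*Motion orthogonal to $\mathbf 1$.* Write $\perp$ for this component. The entries of $\psi$ are ordered oppositely to those of $\theta_t$, so $\langle\theta_t^\perp,\psi\rangle\le0$. With (8) and the uniform bounds, this gives $\mathbf E\|z_t^\perp\|^2=O(t)$. Chebyshev's inequality and the Borel–Cantelli lemma give $z_t^\perp=o(t)$ almost surely along perfect squares. Bounded increments extend this to all $t$.

The theorem now follows from $\langle x_j,\theta\rangle=\frac{\omega-2}3\langle\mathbf 1,\theta\rangle+\langle x_j,\theta^\perp\rangle$. ∎

### 4.3 General Rules and the Error Floor

For an integral-separated rule with subexponential gains, define $H$ by (2), now with
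$$G(p)=(1-p)\sum_{n\ge1}a_np^{n-1}=1+\sum_{k\ge1}(a_{k+1}-a_k)p^k .$$
For SPI this is the same function as before.

**Lemma 1.** *Let $u$ be as in (5), with $m_->0$ and $H(u)<0$. Let $f'(\theta)=\max(-\ell,\min(\ell,L\theta/\sqrt\rho))$ and $f_\xi=uf$. Put $R=\ell\sqrt\rho/L$. As $(\theta_0-R)/r\to\infty$, the probability tends to one that $f'(\theta_t)=\ell$ for all $t$ and $\theta_t\to\infty$.*

**Proof.** While $\theta_t\ge R$, the gradients are i.i.d. copies of $\ell u$. So $\theta_t=\theta_0+r\ell W_t$, where $W_t$ is the displacement of the rule driven by copies of $u$ at unit learning rate.

The sign and the run length form a positive recurrent Markov chain. Its stationary probabilities are $qp^n$ for $(+,n)$ and $pq^n$ for $(-,n)$. By the ergodic theorem, $W_t/t\to-H(u)>0$ almost surely. In particular, $\inf_tW_t$ is almost surely finite, which proves the claim. ∎

This problem satisfies (A1), and its gradient variance is $(\rho-1)f'(\theta)^2$.

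**Proof of Theorem 1(b).** Since $1+1/b-\rho=\varepsilon/b$, we can choose $\rho'>1+1/b$ with $(\rho'-\rho)\ell^2\le\sigma^2$. Then $\alpha>\alpha_*(\rho')$, so (7) lets us apply Lemma 1 with $\rho'$. The variance is $(\rho'-1)f'^2\le(\rho-1)f'^2+\sigma^2$, as (A2) requires. ∎

**Proof of Theorem 3(a).** Take $p=1/(4n)$ in (5), and let $x=\sqrt{(\rho-1)/n}\ge\sqrt{48}$. Then $m_-\ge\sqrt3x/4-1\ge2$, and
$$-H(u)=-1+\sum_{k\ge1}(a_{k+1}-a_k)(m_-q^k-m_+p^k).$$
Every summand is nonnegative, because $q/p\ge3\ge m_+/m_-$. For $1\le k\le n$ we have $q^k\ge3/4$ and $p^k\le1/4$, so
$$m_-q^k-m_+p^k\ge\frac{m_-}2-\frac14\ge\frac{\sqrt3x}8-\frac34\ge\frac{\sqrt3x}{16}.$$
Thus $-H(u)\ge-1+(a_{n+1}-1)\sqrt3x/16>0$, and Lemma 1 applies. ∎

## 5. Conclusion

Integral separation weights each stochastic gradient by how often its sign recurs. For mean-square smooth problems with strong growth constant $\rho$, descent can be guaranteed exactly when $\alpha<4/(1+\sqrt\rho)$. The momentum range of [1] can therefore be enlarged from order $\kappa^{-2}$ to order $\kappa^{-1}$, and no further. These are worst-case statements about skewed noise, and they do not contradict the experiments of [1].

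---

# Supplementary Material

## A. More Examples: Proof of Theorem 2(b)

**Construction:** Set $(\chi,\rho)=(2,\kappa^2)$ for the first class and $(\chi,\rho)=(1,\kappa)$ for convex samples. In both cases $\alpha>\alpha_*(\rho)$. By (7) and continuity, some rational $p$ gives $H(u)<0$.

Take $d$ large with $pd$ an integer, and let $J$ be a uniform subset of $\{1,\dots,d\}$ of size $pd$. Put $\mathbf e=\mathbf 1/\sqrt d$. Let $n_J$ have entries $\sqrt{q/(pd)}$ on $J$ and $-\sqrt{p/(qd)}$ elsewhere. This is a unit vector orthogonal to $\mathbf e$, with mean zero.

Choose $\phi\in(0,\pi/2)$ with $\chi\cos^2\phi=1-1/\kappa$, and define
$$w_J=\cos\phi\,\mathbf e-\sin\phi\,n_J,\qquad A_J=L(I-\chi w_Jw_J^{\mathsf T}),\qquad f_J(\theta)=\tfrac12\theta^{\mathsf T}A_J\theta .$$
Each $f_J$ is $L$-smooth. For $\chi=1$, $A_J/L$ is a projection, so $f_J$ is a least-squares loss. Direct multiplication gives
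$$A_J\mathbf e=\mu\big(\mathbf e+\sqrt{\rho-1}\,n_J\big).$$
Each entry of this vector has the law of $\mu u/\sqrt d$.

The matrix $\mathbf EA_J$ has eigenvalue $\mu$ on $\mathbf e$, and eigenvalue $L(1-\chi\sin^2\phi/(d-1))$ on $\mathbf e^\perp$. For large $d$ the latter is at least $\mu$, and all diagonal entries of $A_J$ are positive.

**Mean motion:** Let $\Gamma_J$ be diagonal, with entries $G(p)$ on $J$ and $G(q)$ elsewhere. The matrix $M=\mathbf E[\Gamma_JA_J]$ commutes with all permutations. It therefore acts as a scalar $-\lambda$ on $\mathbf e$ and a scalar $\nu$ on $\mathbf e^\perp$. Here $\lambda=-\mu H(u)>0$. Since $M$ has positive trace, $\nu>0$.

Fix $\delta>0$ so that, for all $J$, the vector $A_J\theta$ has the same signs as $A_J\mathbf e$ on the cone
$$\mathcal C=\{\theta\ne0:\ \|\theta^\perp\|\le2\delta\langle\theta,\mathbf e\rangle\}.$$
Whenever $\theta_t\in\mathcal C$, (4) gives $\mathbf E_t[z_{t+1}-z_t]=-rM\theta_t$.

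**Growth:** Start at $\theta_0=\mathbf e$. Let $C=2L/(1-\alpha)$ and assume $Cr\le(1-\alpha)/2$. Then $\|v_t\|\le Cr\|\theta_t\|$ for all $t$. Indeed, this bound at time $t$ implies
$$\|v_{t+1}\|\le\tfrac{1+\alpha}2Cr\|\theta_t\|,\qquad \|\theta_{t+1}\|\ge\tfrac{1+\alpha}2\|\theta_t\| .$$
Hence, for small $r$, both $z_t-\theta_t$ and $z_{t+1}-z_t$ are $O(r)\|z_t\|$, with deterministic constants independent of $t$ and $r$.

Let $\Psi(z)=\delta^2\langle z,\mathbf e\rangle^2-\|z^\perp\|^2$, and let $\tau$ be the first time that $\Psi(z_t)\le0$. For small $r$ and $t<\tau$, the bounds above keep $\langle z_t,\mathbf e\rangle$ positive and $\theta_t$ in $\mathcal C$. Therefore
$$\mathbf E_t\Psi(z_{t+1})-\Psi(z_t)=2r\lambda\delta^2\langle z_t,\mathbf e\rangle^2+2r\nu\|z_t^\perp\|^2+O(r^2)\|z_t\|^2\ge r\lambda\Psi(z_t).$$
The last step uses $\|z_t\|^2\le(1+\delta^2)\langle z_t,\mathbf e\rangle^2$ and small $r$. Since $\Psi(z_\tau)\le0$, induction gives
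$$\mathbf E\big[\Psi(z_t)\mathbb 1\{\tau>t\}\big]\ge\delta^2(1+r\lambda)^t .$$
Finally, $\Psi(z_t)\le2\delta^2\|\theta_t\|^2$ for small $r$, so $\mathbf E\|\theta_t\|^2\ge(1+r\lambda)^t/2$. ∎

## B. Convergence Proof

### B.1 A Sharp Drift Inequality

**Lemma 2.** *For SPI, let $c=2/(4-3\alpha)$ and $b=\alpha^2/(8(2-\alpha))$. Every square-integrable $X$ with mean $m>0$ satisfies*
$$m\,H(X)\ge c\,\big(m^2-b\operatorname{Var}X\big). \tag{9}$$

**Proof.** Put $w=pq\le\frac14$, $D=1-\alpha+\alpha^2w$ and $\varsigma^2=\operatorname{Var}X$. Then
$$H(X)=m\big(pG(p)+qG(q)\big)+\big(G(p)-G(q)\big)\operatorname{Cov}\big(X,\mathbb 1\{X>0\}\big).$$
The covariance has absolute value at most $\varsigma\sqrt w$, and $|p-q|=\sqrt{1-4w}$. Hence
$$DH(X)\ge(1-2\alpha w)m-\alpha\sqrt{w(1-4w)}\,\varsigma .$$
It follows that $D\,[mH(X)-c(m^2-b\varsigma^2)]$ is at least
$$\frac{(2-\alpha)(1-4\alpha w)}{4-3\alpha}\,m^2-\alpha\sqrt{w(1-4w)}\,m\varsigma+cbD\,\varsigma^2 .$$
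The two outer coefficients are nonnegative. Four times their product, minus the square of the middle coefficient, equals
$$\frac{\alpha^2\big[D(1-4\alpha w)-(4-3\alpha)^2w(1-4w)\big]}{(4-3\alpha)^2}
=\frac{\alpha^2(1-\alpha)\big(1-2(4-\alpha)w\big)^2}{(4-3\alpha)^2}\ge0 .$$
So the quadratic form is nonnegative. ∎

The right side of (9) is linear in $m^2$ and in the variance. It can therefore be summed over coordinates without loss.

### B.2 From the Drift to the Iterates

The remaining difficulty is that sign probabilities can jump when $\theta$ moves. We handle it by a one-sided comparison, for a family of rules that includes SPI.

Let $S_{t,0}^{(i)}=1$. For $k\ge1$, let $S_{t,k}^{(i)}$ indicate that $g_t^{(i)},\dots,g_{t+k}^{(i)}$ are all positive or all negative. Given $h_k\ge0$ with $h_0=1$, consider
$$v_{t+1}=r\sum_{k=0}^th_k\,S_{t-k,k}\odot g_{t-k}, \tag{10}$$
where $\odot$ is the entrywise product. This rule is integral-separated, with $G(p)=\sum_kh_kp^k$. SPI is the case $h_k=\alpha^k$, because $v_{t+1}^{(i)}$ in (1) always has the sign of $g_t^{(i)}$.

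**Proposition.** *Assume (A1) and (A2). Suppose that $B=\sum_k(k+1)^2\gamma_0^kh_k$ is finite for some $\gamma_0>1$, and that the rule satisfies (9) for some $c>0$ and $b\ge0$. Suppose also that*
$$\varepsilon=1-b(\rho-1)>0,\qquad \eta:=B\sqrt{Lr\rho/c}\le\varepsilon/6 .$$
*Then, with $\Delta_0=f(\theta_0)-f_*$,*
$$\frac1T\sum_{t<T}\mathbf E\|\nabla f(\theta_t)\|^2\le\frac1{\varepsilon-3\eta}\Big(\frac{\Delta_0}{crT}+(b+\eta)\sigma^2\Big). \tag{11}$$
*If $\sigma=0$ and the PL inequality holds, then*
$$\mathbf E\|\nabla f(\theta_t)\|^2\le\frac{4\Delta_0}{c\varepsilon r}\,\gamma^{-2t},\qquad\gamma^2=\min\{\gamma_0^2,\ 1+c\varepsilon r\mu/8\}. \tag{12}$$

**Proof.** Fix $T$. For the analysis only, set $\theta_t=\theta_T$ for $t>T$ and keep drawing gradients there. Define
$$U_t=\sum_{k\ge0}h_kS_{t,k}\odot g_t,\qquad y_t=\theta_0-r\sum_{j<t}U_j,\qquad \bar h_j=\sum_{k\ge j}h_k .$$
Thus $-rU_t$ is the total displacement attributed to $g_t$. Write $\|X\|_{\rm rms}=(\mathbf E\|X\|^2)^{1/2}$.

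*Step 1: comparison with independent gradients.* Fix $t<T$ and a coordinate $i$, and condition on the past. Suppose first that $m=\partial_if(\theta_t)>0$. Put
$$X_j=\partial_if_{\xi_{t+j}}(\theta_t),\qquad Y_j=X_j-\eta m,\qquad \zeta_j=g_{t+j}^{(i)}-X_j .$$
The $Y_j$ are conditionally i.i.d., and $X_0=g_t^{(i)}$. We claim that on every path
$$S_{t,k}^{(i)}X_0\ \ge\ Y_0^+\prod_{j=1}^k\mathbb 1\{Y_j>0\}-Y_0^-\prod_{j=1}^k\mathbb 1\{Y_j\le0\}-\frac{|X_0|}{\eta m}\sum_{j=1}^k|\zeta_j| . \tag{13}$$

If $|\zeta_j|<\eta m$ for all $1\le j\le k$, then $g_{t+j}^{(i)}>Y_j$ for these $j$. In that case (13) follows from $X_0^+\ge Y_0^+$ and $X_0^-\le Y_0^-$. Otherwise the right side is at most $X_0^+-|X_0|=-X_0^-$, which is at most the left side.

Multiply (13) by $mh_k$, sum over $k$, and take conditional expectations:
$$m\,\mathbf E_tU_t^{(i)}\ge mH(Y_0)-\frac1\eta\sum_{j\ge1}\bar h_j\,\mathbf E_t|X_0\zeta_j| .$$
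Since $Y_0$ has mean $(1-\eta)m$, (9) gives
$$mH(Y_0)\ge\frac c{1-\eta}\big((1-\eta)^2m^2-b\operatorname{Var}X_0\big).$$
The resulting bound on $m\,\mathbf E_tU_t^{(i)}$ also holds for $m<0$, by reversing all signs. It is trivial for $m=0$.

Now sum over coordinates and apply (A2) and Cauchy–Schwarz. Assumption (A1) bounds the errors $\zeta_j$, because $\xi_{t+j}$ is independent of $(\theta_t,\theta_{t+j})$. We obtain
$$\begin{aligned}\mathbf E\langle\nabla f(\theta_t),U_t\rangle\ge{}&\frac c{1-\eta}\Big[(\varepsilon-2\eta)\mathbf E\|\nabla f(\theta_t)\|^2-b\sigma^2\Big]\\&-\frac L\eta\sum_{j\ge1}\bar h_j\|g_t\|_{\rm rms}\|\theta_{t+j}-\theta_t\|_{\rm rms}.\end{aligned} \tag{14}$$

*Step 2: displacement bounds.* Let $1\le\gamma\le\gamma_0$. With all sums over $t$ taken on $0\le t<T$, put
$$P=\sum_t\gamma^{2t}\mathbf E\|\nabla f(\theta_t)\|^2,\qquad Q=\sum_t\gamma^{2t}\mathbf E\|g_t\|^2,\qquad W=\sum_t\gamma^{2t}.$$
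By (A2), $Q\le\rho P+\sigma^2W$. Define
$$B_0=\sum_k\gamma^kh_k,\qquad B_1=\sum_kk\gamma^kh_k,\qquad B_2=\sum_jj\bar h_j=\sum_k\tfrac{k(k+1)}2h_k .$$
From (10),
$$\|v_{t+1}\|\le r\sum_{k=0}^th_k\|g_{t-k}\|,\qquad \|y_t-\theta_t\|\le r\sum_{j=1}^t\bar h_j\|g_{t-j}\| .$$
Also $\theta_{t+j}-\theta_t$ is a sum of at most $j$ steps. The triangle inequality and Young's convolution inequality therefore give
$$\sum_t\gamma^{2t}\|y_t-\theta_t\|_{\rm rms}^2\le r^2B_1^2Q,\qquad \sum_t\gamma^{2t}\|\theta_{t+j}-\theta_t\|_{\rm rms}^2\le j^2r^2B_0^2Q. \tag{15}$$

*Step 3: descent.* By (A1), $f$ is $L$-smooth. Since $\|U_t\|\le B_0\|g_t\|$, on every path
$$f(y_{t+1})\le f(y_t)-r\langle\nabla f(\theta_t),U_t\rangle+rLB_0\|y_t-\theta_t\|\|g_t\|+\tfrac12Lr^2B_0^2\|g_t\|^2 .$$
Put $\Delta_t=\mathbf Ef(y_t)-f_*\ge0$. Take expectations and sum with weights $\gamma^{2t}$. By (14), (15) and Cauchy–Schwarz,
$$\begin{aligned}&\sum_t\gamma^{2t}(\Delta_{t+1}-\Delta_t)+\frac{cr}{1-\eta}\big[(\varepsilon-2\eta)P-b\sigma^2W\big]\\&\qquad\le Lr^2B_0\Big(\frac{B_2}\eta+B_1+\frac{B_0}2\Big)Q\le\frac{Lr^2B^2}\eta Q\le cr\eta\,(P+\sigma^2W).\end{aligned} \tag{16}$$
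For $\gamma=1$, the first sum is at least $-\Delta_0$. Rearranging gives (11).

*Step 4: geometric decay.* Let $\sigma=0$ and take $\gamma$ as in (12). Summation by parts in (16) gives
$$cr(\varepsilon-3\eta)P\le\Delta_0+(\gamma^2-1)\sum_t\gamma^{2t}\Delta_t .$$
The PL inequality and smoothness give
$$\mu\Delta_t\le\mathbf E\|\nabla f(\theta_t)\|^2+L^2\mathbf E\|y_t-\theta_t\|^2 .$$
Taking $X\equiv1$ in (9) shows $c\le B$, so $L^2r^2B^2\rho=c^2\eta^4/(B^2\rho)\le1$. By (15), $\sum_t\gamma^{2t}\Delta_t\le2P/\mu$. Hence
$$\tfrac12cr\varepsilon P\le\Delta_0+\tfrac14cr\varepsilon P .$$
This holds for every $T$, which proves (12). ∎

For MOM, all the $S_{t,k}$ are replaced by one and $U_t=g_t/(1-\alpha)$. Then (14) holds directly with $c=1$ and $b=0$, and Steps 2–4 are unchanged. So MOM has no momentum threshold below one, and no error floor as $r\to0$.

### B.3 Completing the Theorems

**Theorem 1(a).** Apply Lemma 2 and the Proposition with $h_k=\alpha^k$, $\gamma_0=2/(1+\alpha)$ and $c_\alpha=c/(36B^2)$. ∎

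**Theorem 2(a).** In the first class,
$$\|\nabla f_\xi(\theta)\|\le L\|\theta-\theta_*\|\le\kappa\|\nabla f(\theta)\|,$$
so strong growth holds with $\rho=\kappa^2$. Convex samples satisfy $\|\nabla f_\xi(\theta)\|^2\le2L(f_\xi(\theta)-f_\xi(\theta_*))$. As in [11], this gives
$$\mathbf E\|\nabla f_\xi\|^2\le2L(f-f_*)\le\kappa\|\nabla f\|^2,$$
so $\rho=\kappa$. In both cases, apply Theorem 1(a) and $\|\theta-\theta_*\|\le\|\nabla f(\theta)\|/\mu$. ∎

**Theorem 3(b).** Use (10) with $h_0=1$, $h_n=\beta:=2\sqrt{n/(\rho-1)}$, and all other weights zero. Let $X$ have mean $m>0$ and variance $\varsigma^2$. Then
$$\mathbf EX^-=\operatorname{Cov}(X,\mathbb 1\{X>0\})-qm\le\varsigma\sqrt p,\qquad pq^{2n}\le pe^{-2np}\le\frac1{2en}.$$
Hence
$$mH(X)\ge m^2-\frac{\beta m\varsigma}{\sqrt{2en}}\ge\frac12\Big(m^2-\frac{\beta^2}{2en}\varsigma^2\Big).$$
This is (9) with $c=1/2$ and $b(\rho-1)=2/e<1$. Inequality (11) with $\sigma=0$ completes the proof. ∎
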